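# Uniqueness of VIMCO among Self-Normalized Updates in Importance-Weighted Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms fit a variational density by drawing $N$ samples and multiplying the score of each sample by a function $h$ of its normalized importance weight. The VIMCO-zvAM estimator of Daudel, Tran and Zhang (2026) has this form, and so does reweighted wake-sleep. For every $N\ge 3$, we determine all smooth $h$ whose expected update is always the gradient of some objective. They form a space of dimension three, or four when the weights are not tempered. Up to scale, VIMCO-zvAM is the only member that stays bounded on samples of negligible weight and has zero variance at optimality. We also determine all $h$ whose expected update can never cycle. Under a growth condition, every $h$ outside the gradient space can approximate arbitrary dynamics in the Gaussian location family. If such an $h$ is nondecreasing, there is a smooth planar target on which the stochastic algorithm almost surely circles forever, from every starting point and for every Robbins–Monro schedule. This applies to reweighted wake-sleep and to the sticking-the-landing IWAE update, with the generative model held fixed.

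**Keywords:** REINFORCE gradient estimators · VR-IWAE bound · Reweighted wake-sleep · Stochastic approximation · Limit cycles

## 1 Introduction

Variational inference (VI) turns posterior approximation into an optimization problem. In importance-weighted VI, the objective is a multi-sample bound such as the importance-weighted autoencoder (IWAE) bound (Burda et al., 2016) or its tempered extension, the VR-IWAE bound (Daudel et al., 2023). Unbiased score-function gradient estimators for these bounds were developed by Mnih and Rezende (2016), Liévin et al. (2020) and Daudel, Tran and Zhang (2026). The last of these works introduces VIMCO-zvAM($\alpha$), whose signal-to-noise ratio (SNR) grows like $\sqrt N$ and whose variance vanishes at the posterior.

A second family of methods starts from the gradient of a divergence and approximates it by self-normalized importance sampling. Its best-known member is reweighted wake-sleep (RWS; Bornschein and Bengio, 2015). Finke and Thiery (2019) derive the sticking-the-landing (STL) IWAE update of Roeder et al. (2017) in the same way, and argue that this viewpoint is preferable to multi-sample objectives. These updates are biased for the divergence that motivates them. Bias alone, however, does not prevent an update from ascending some other objective.

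Once its baseline is written out, VIMCO-zvAM($\alpha$) has exactly the same form as RWS. Each score is multiplied by a function of its own normalized weight, and only that function differs. We therefore ask: *which functions of the normalized weight optimize anything at all?*

The closest results we know concern individual updates. Tucker et al. (2019) show that STL is biased for the IWAE gradient, and suggest that RWS can fail because the model and the proposal lack a joint objective. Le et al. (2019) and McNamara et al. (2024) document mass concentration under RWS, the latter through a stop-gradient surrogate that RWS does not itself optimize. General results on biased stochastic gradients place the iterates near a stationary set, but do not decide whether they converge (Tadić and Doucet, 2017). In reinforcement learning, specific policy updates are known not to be gradients (Nota and Thomas, 2020; Schwab, 2026).

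In this work, we answer the question for all smooth functions and every $N\ge3$. Section 2 puts the existing updates in a common form. Section 3.1 identifies those that are gradients, which characterizes VIMCO-zvAM($\alpha$) and the VR-IWAE bound without postulating an objective. Section 3.2 shows that exactly one further family is free of cycles. Section 3.3 turns to Gaussian and factorized Bernoulli families and proves almost sure non-convergence in the Gaussian case. Section 4 applies the results to existing algorithms, and Section 5 concludes. Proofs are in the appendices.

## 2 Background

Fix an observation and let $p(z)>0$ be the joint density as a function of the latent variable. We call $p$ the *target* and write $\bar p$ for the posterior. Throughout,
$$N\ge3,\qquad \alpha\in[0,1),\qquad \beta=1-\alpha .$$
Let $z_1,\dots,z_N$ be i.i.d. from $q_\phi$, and set $w_\phi=p/q_\phi$, $w_i=w_\phi(z_i)$ and $W_i=w_i^\beta/\sum_j w_j^\beta$. The VR-IWAE bound is
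$$\ell_N^{(\alpha)}(\phi)=\frac1\beta\,\mathbb E\log\Big(\frac1N\sum_{j=1}^N w_j^\beta\Big),$$
and the evidence lower bound is $\mathrm{ELBO}(\phi)=\mathbb E\log w_1$.

A *rule* is a function $h\in C^\infty(0,1)$. Its update and its *mean field* are
$$\hat g_h(\phi)=\sum_{i=1}^N h(W_i)\,\nabla_\phi\log q_\phi(z_i),\qquad F_h(\phi)=\mathbb E\,\hat g_h(\phi). \tag{1}$$
Adding a constant to $h$ does not change $F_h$.

The VIMCO($\alpha$) estimators of Daudel, Tran and Zhang (2026) are unbiased for $\nabla\ell_N^{(\alpha)}$. They multiply the $i$-th score by
$$-W_i-\frac1\beta\log\Big(1-W_i+\frac{f_{-i}}{\sum_j w_j^\beta}\Big),$$
where $f_{-i}$ does not depend on $z_i$. If $f_{-i}=\frac{c}{N-1}\sum_{j\ne i}w_j^\beta$, this equals $h_\alpha(W_i)-\beta^{-1}\log(1+\frac c{N-1})$, where
$$h_\alpha(W)=-\frac1\beta\log(1-W)-W .$$
For $\alpha=0$, the choices $c=0$ and $c=1$ give High-ESS OVIS and VIMCO-AM. The choice $c=Ne^{-\beta/N}-N+1$ gives VIMCO-zvAM($\alpha$), which is therefore the rule $h_\alpha-h_\alpha(1/N)$.

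Each rule also has a reparameterized form with the same mean field, by the identity of Tucker et al. (2019). For $q_\phi=\mathcal N(\phi,I_d)$ this identity is Gaussian integration by parts, and the form is
$$\tilde g_h(\phi)=\sum_{i=1}^N\tilde h(W_i)\,\nabla_z\log w_\phi(z_i),\qquad \tilde h(W)=\beta W(1-W)h'(W). \tag{2}$$
The table lists the main examples. The last three rows have $\alpha=0$.

| Score-function update | $h$, up to a constant | $\tilde h$ | Reparameterized update |
|---|---|---|---|
| VIMCO-zvAM($\alpha$) | $h_\alpha$ | $\alpha W+\beta W^2$ | doubly-reparameterized VR-IWAE |
| RWS wake update of $\phi$ | $W$ | $W-W^2$ | doubly-reparameterized RWS |
| OVIS, $0<\gamma\le1$ (Liévin et al., 2020) | $h_0+\gamma W$ | $\gamma W+(1-\gamma)W^2$ | STL when $\gamma=1$ |
| $\chi^2$ update (Finke and Thiery, 2019) | $NW^2$ | $2NW^2(1-W)$ | |

## 3 Self-Normalized Updates with and without an Objective

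We first work with *finite models*. A finite model consists of a finite latent space, a target on it, and a smooth family $(q_\phi)_{\phi\in\mathbb R^d}$ of positive probability vectors.

### 3.1 Rules That Follow a Gradient

Write $\operatorname{logit}W=\log\frac W{1-W}$ and define
$$\mathcal H_\alpha=\operatorname{span}\{1,\ h_\alpha,\ \operatorname{logit}\}\quad(\alpha>0),\qquad \mathcal H_0=\operatorname{span}\{1,\ h_0,\ \operatorname{logit},\ 1/W\}.$$

**Theorem 1.** *The field $F_h$ is a gradient in every finite model if and only if $h\in\mathcal H_\alpha$. For $h=c_0+c_1h_\alpha+c_2\operatorname{logit}+c_3/W$ in $\mathcal H_\alpha$,*
$$F_h=\nabla_\phi\Big[c_1\,\ell_N^{(\alpha)}+c_2N\beta\,\mathrm{ELBO}+c_3\binom N2\sum_z\frac{q_\phi(z)^2}{\bar p(z)}\Big]. \tag{3}$$

Appendix A contains the proof. The theorem places no restriction on the objective, which need not be a lower bound or even an expectation. Yet the only objective in (3) that depends on $N$ through more than a constant factor is the VR-IWAE bound. Two further requirements single out one estimator.

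**Corollary 1.** *Up to a multiplicative constant, VIMCO-zvAM($\alpha$) is the only rule such that*

1. *$F_h$ is a gradient in every finite model;*
2. *$h(W)$ stays bounded as $W\to0$;*
3. *$\hat g_h(\phi)$ has zero variance whenever $q_\phi=\bar p$.*

*Moreover, every bounded rule in $\mathcal H_\alpha$ is constant.*

Indeed, the second condition forces $c_2=c_3=0$. When $q_\phi=\bar p$, all the $W_i$ equal $1/N$, so the third condition says that $h(1/N)=0$. The last claim holds because $h_\alpha$ is unbounded near $1$.

**Remark 1.** The restriction $N\ge3$ is necessary. For $N=2$ and any smooth even function $\Psi$, the gradient of $\mathbb E\,\Psi(\log w_1-\log w_2)$ is the mean field of the rule $(\Psi-\Psi')\circ\operatorname{logit}$.

### 3.2 Rules That Cannot Cycle

A positive function times a gradient still ascends an objective. One family of rules behaves in this way. Call $h$ an *odds rule* if
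$$h(W)=c_0+c_1\Big(\frac W{1-W}\Big)^{\mu}$$
for some real $c_0,c_1,\mu$. By independence of the samples,
$$F_h(\phi)=c_1N\;\mathbb E\Big[\Big(\sum_{j\ge2}w_j^\beta\Big)^{-\mu}\Big]\;\sum_z p(z)^{\beta\mu}q_\phi(z)^{-\beta\mu}\,\nabla_\phi q_\phi(z). \tag{4}$$
The expectation is positive and the last sum is a gradient. For $\mu=c_1=1$, the direction is exactly that of the gradient of the Rényi bound (Li and Turner, 2016) if $\alpha>0$, and of $-\mathrm{KL}(\bar p\,\|\,q_\phi)$ if $\alpha=0$.

There are no other examples. Let $C_0$ denote the continuous vector fields on $\mathbb R^d$ that vanish at infinity.

**Theorem 2.** *If $h\in\mathcal H_\alpha$ or $h$ is an odds rule, then in every finite model $F_h$ is a positive function times a gradient.*

*For any other rule, there is a target on a finite set with the following property. For every $d\ge1$, $V\in C_0$ and $\varepsilon>0$, some smooth family $(q_\phi)_{\phi\in\mathbb R^d}$ satisfies $\sup_\phi|F_h(\phi)-V(\phi)|\le\varepsilon$.*

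This is proved in Appendix B. To obtain a cycle, take $d=2$, write $\theta^\perp=(-\theta_2,\theta_1)$, and choose
$$V(\theta)=(1-|\theta|^2)\,\theta+\theta^\perp\qquad\text{for }|\theta|\le2. \tag{5}$$
Any smooth field close enough to $V$ points into the annulus $1/2\le|\theta|\le2$ along its boundary and has no zero in it. By the Poincaré–Bendixson theorem, it has a periodic orbit. Hence *the equation $\dot\phi=F_h(\phi)$ is free of non-constant periodic solutions in all finite models exactly when $h\in\mathcal H_\alpha$ or $h$ is an odds rule.*

### 3.3 Dynamics in Standard Variational Families

The families in Theorem 2 are built for the purpose. We now fix a standard family and let only the target vary. Set $a(t)=h(e^t/(1+e^t))$. The following assumption holds for all the rules in the table, and it excludes $1/W$ and the non-constant odds rules.

**(A1)** The function $a$ and each of its derivatives grow at most polynomially on $\mathbb R$.

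#### 3.3.1 Gaussian location family

Let $q_\phi=\mathcal N(\phi,I_d)$. Call a target *regular* if it is integrable and $\log p$ is smooth with bounded derivatives of every positive order.

**Theorem 3.** *Assume (A1) and $h\notin\mathcal H_\alpha$. For every $d\ge1$, $V\in C_0$ and $\varepsilon>0$, there are $L\ge1$ and a regular target such that*
$$\sup_{\theta\in\mathbb R^d}\big|L\,F_h(L\theta)-V(\theta)\big|\le\varepsilon .$$
*The target can be chosen so that $\log p$ is the sum of a concave function and a bounded function.*

The proof is in Appendix C.1. The factor $L$ only changes the units of space and time. So under (A1), a rule either follows the gradient of a linear combination of the VR-IWAE bound and the ELBO, or it can approximate any dynamics.

Our next result concerns the stochastic algorithm
$$\phi_{t+1}=\phi_t+\gamma_t\,\hat g_h(\phi_t),\qquad \gamma_t>0,\quad\sum_t\gamma_t=\infty,\quad\sum_t\gamma_t^2<\infty, \tag{6}$$
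with deterministic step sizes and fresh samples at each iteration.

**Theorem 4.** *Assume (A1), and let $h\notin\mathcal H_\alpha$ be nondecreasing. There are a regular target on $\mathbb R^2$ and constants $L,c>0$ such that, for every $\phi_0$ and every schedule in (6), almost surely:*

1. *$L/2\le\liminf_t|\phi_t|\le\limsup_t|\phi_t|\le2L$;*
2. *the winding angle of $\phi_t$ around the origin tends to infinity;*
3. *$\liminf_t|F_h(\phi_t)|\ge c$.*

*The same holds if $\hat g_h$ is replaced by its reparameterized form $\tilde g_h$.*

Appendix C.2 gives the proof. On a regular target, $\ell_N^{(\alpha)}$ is bounded above with a Lipschitz gradient, and VIMCO-zvAM($\alpha$) has bounded variance. Its iterates therefore satisfy $\nabla\ell_N^{(\alpha)}(\phi_t)\to0$ almost surely (Bertsekas and Tsitsiklis, 2000), including on the target of Theorem 4.

#### 3.3.2 Factorized Bernoulli family

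Score-function methods matter most for discrete variables. Cycles occur there too, with every logit a free parameter.

**Corollary 2.** *Assume (A1) and $h\notin\mathcal H_\alpha$. For all large $k$, there is a target on $\{-1,1\}^{2k}$ such that, for the family $q_\phi(z)\propto e^{\phi\cdot z}$ with $\phi\in\mathbb R^{2k}$, the equation $\dot\phi=F_h(\phi)$ has a non-constant periodic solution.*

See Appendix C.3 for the proof.

#### 3.3.3 Discussion

The obstruction lies in the mean field. Unbiased control variates, reparameterization and averaging over independent batches all leave it in place.

The constructions are worst cases. The targets depend on $N$ and $h$, and those in Section 3.3 oscillate rapidly and are much wider than $q_\phi$. We make no claim about how often cycles occur in applications. Weight degeneracy is not required, however: for real-analytic rules, the finite models of Theorem 2 can have all their weights arbitrarily close to $1$ (Remark 2 in Appendix B).

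## 4 Examples

Each rule below is nondecreasing and satisfies (A1). Each also differs from an element of $\mathcal H_\alpha$ by a bounded non-constant function, so it lies outside $\mathcal H_\alpha$ by Corollary 1. Theorems 3 and 4 and Corollary 2 therefore apply.

**Reweighted wake-sleep.** Take $h(W)=W$ and $\alpha=0$. In the Gaussian location family, RWS is meant to minimize $\mathrm{KL}(\bar p\,\|\,q_\phi)$, a strictly convex quadratic in $\phi$. For every $N\ge3$, it nevertheless fails to converge almost surely on some regular target. The generative model is fixed here, so this failure is separate from the lack of a joint objective. The $\chi^2$ update fails in the same way.

**STL and low-ESS OVIS.** Take $h=h_0+\gamma W$ and $\alpha=0$. At $\gamma=0$ the mean field is the IWAE gradient. Every $\gamma>0$, however small, allows almost sure non-convergence. The reparameterized form at $\gamma=1$ is STL, so zero variance at optimality does not by itself prevent cycling.

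**Clipped VIMCO.** The singularity of $h_\alpha$ at $W=1$ suggests replacing it by $M\tanh(h_\alpha/M)$. For every finite $M>0$, the resulting rule can cycle.

## 5 Conclusion

VIMCO-zvAM($\alpha$) was designed to reduce the variance of a given gradient. We have shown that, among self-normalized rules, both the estimator and its objective are forced by three simple requirements. We have also classified the rules that cannot cycle, and shown that the biased rules of Section 4 can fail to converge for every $N\ge3$.

Two questions remain open. One is to extend the classification to signals that involve several statistics of the weights, such as the effective sample size. The other is whether Theorem 4 holds when the Gaussian covariance is learned as well.

## Appendix A. Deferred proofs for Section 3.1

### A.1 The mean field as a one-form

Set $n=N-2\ge1$ and
$$A(u_1;u_2,\dots,u_N)=a\Big(\beta u_1-\log\sum_{j\ge2}e^{\beta u_j}\Big),\qquad K=(1-\partial_2)A .$$
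Then $h(W_1)=A(\log w_1;\log w_2,\dots,\log w_N)$, and $A$ is invariant under a common shift of its arguments.

Fix a target on $\{1,\dots,m\}$ and let $\Delta$ be the open probability simplex. For $q\in\Delta$, put $u_k=\log(p_k/q_k)$ and let the $U_j$ be i.i.d. with law $\sum_lq_l\delta_{u_l}$. Then $F_h\cdot d\phi$ is the pullback under $\phi\mapsto q_\phi$ of
$$\omega=N\sum_k\mathbb E\big[A(u_k;U_2,\dots,U_N)\big]\,dq_k. \tag{7}$$
Since $\partial_{q_l}[q_lf(u_l)]=(f-f')(u_l)$ and $dq_k\wedge dq_k=0$,
$$d\omega=N(N-1)\sum_{k,l}\mathbb E\big[K(u_k;u_l,U_3,\dots,U_N)\big]\,dq_l\wedge dq_k. \tag{8}$$

For $S,T>0$, define
$$G_S(u)=\beta a'(\beta u-\log S),\qquad \Xi_T(u,v)=(1-\partial_v)\,\partial_v\,G_{T+e^{\beta v}}(u),$$
$$\Omega_T(u,v)=\Xi_T(u,v)-\Xi_T(v,u).$$
Thus $\partial_1A=G_S(u_1)$ with $S=\sum_{j\ge2}e^{\beta u_j}$, and $\partial_1\partial_2K=\Xi_T(u_1,u_2)$ with $T=\sum_{j\ge3}e^{\beta u_j}$.

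We regard alternating functions of real variables as alternating forms on finitely supported signed measures, with the usual wedge product. For example, $(G\wedge\Omega)(u_1,u_2,u_3)$ is the cyclic sum of $G(u_1)\Omega(u_2,u_3)$. Consider two conditions.

**(C)** $\Omega_T=0$ for all $T>0$.

**(F)** $\mathbb E[G_S]\wedge\mathbb E[\Omega_T]=0$ whenever $S=Y_1+\dots+Y_{n+1}$ and $T=Y_1+\dots+Y_n$, with the $Y_i$ i.i.d., positive and finitely supported.

For $y_1,\dots,y_{2n+1}>0$, write $y_I=\sum_{i\in I}y_i$ and
$$\Theta=\sum_{I\subset\{1,\dots,2n+1\},\ |I|=n+1}G_{y_I}\wedge\Omega_{y_{I^c}}. \tag{9}$$

**Lemma 1.** *If $d\omega=0$ for all finite targets, then (C) holds. If $\omega\wedge d\omega=0$ for all finite targets, then (F) holds. Moreover, (F) is equivalent to $\Theta\equiv0$.*

*Proof.* Every pair $(q,u)$ arises from a target, namely $p_k=q_ke^{u_k}$. Start from the law of $U=\beta^{-1}\log Y_1$. Given real numbers $u_1,u_2,u_3$, add six points of small mass with log-weights $u_i$ and $u_i+\epsilon$. Evaluate $\omega\wedge d\omega$ on the three tangent vectors that move unit mass from $u_i$ to $u_i+\epsilon$. Let the added masses tend to zero, divide by $\epsilon^3$, and let $\epsilon\to0$. By (7) and (8), the limit is a nonzero constant times $(\mathbb E[G_S]\wedge\mathbb E[\Omega_T])(u_1,u_2,u_3)$. This gives (F). The same argument for $d\omega$, with two vectors and $Y_1\equiv T/n$, gives (C).

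For the law $\sum_it_i\delta_{y_i}$, the left side of (F) is a homogeneous polynomial of degree $2n+1$ in $t$. If it vanishes on the simplex, it vanishes identically, and its coefficient of $t_1\cdots t_{2n+1}$ is $(n+1)!\,n!\,\Theta$. Conversely, the expectation of $\Theta$ at i.i.d. points is $\binom{2n+1}{n}$ times the left side of (F). ∎

### A.2 Proof of Theorem 1

**Lemma 2.** *If (C) holds, then $h\in\mathcal H_\alpha$.*

*Proof.* Put $r=e^{\beta u}/(e^{\beta u}+e^{\beta v}+T)$ and $s=e^{\beta v}/(e^{\beta u}+e^{\beta v}+T)$. Then $G_{T+e^{\beta v}}(u)=\tilde h(r)$, with $\tilde h$ as in (2). Using $\partial_vr=-\beta rs$ and $\partial_vs=\beta s(1-s)$, we get
$$\Xi_T(u,v)=-\beta rs\big[\alpha\tilde h'(r)+\beta s\,k(r)\big],\qquad k(r)=2\tilde h'(r)+r\tilde h''(r).$$
So (C) says that
$$\alpha\tilde h'(r)+\beta s\,k(r)=\alpha\tilde h'(s)+\beta r\,k(s)\qquad(r,s>0,\ r+s<1). \tag{10}$$

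Applying $\partial_r\partial_s$ gives $k'(r)=k'(s)$. Any two values of $r$ can be paired with a common small $s$, so $k'$ is constant on $(0,1)$. Write $k(r)=2b_1+6b_2r$. Since $(r^2\tilde h')'=rk$,
$$\tilde h'(r)=b_1+2b_2r+b_3r^{-2}.$$
Substituting into (10) shows that $2(\alpha b_2-\beta b_1)r+\alpha b_3r^{-2}$ is constant. Hence $\alpha b_2=\beta b_1$ and $\alpha b_3=0$, and
$$\tilde h(r)=b_0+\frac{b_2}{\beta}(\alpha r+\beta r^2)-\frac{b_3}r .$$
The linear map $h\mapsto\tilde h$ has the constants as its kernel. It sends $\operatorname{logit}$, $h_\alpha$ and $1/W$ to $\beta$, $\alpha W+\beta W^2$ and $\beta(1-1/W)$ respectively. Thus $h\in\mathcal H_\alpha$. ∎

*Proof of Theorem 1.* Suppose $F_h$ is a gradient in every finite model. Parameterizing $\Delta$ by a diffeomorphism from $\mathbb R^{m-1}$ gives $d\omega=0$. Lemmas 1 and 2 then give $h\in\mathcal H_\alpha$.

Conversely, write $s_i=\nabla_\phi\log q_\phi(z_i)$. Any term of $h(W_i)$ that does not depend on $z_i$ contributes nothing to $F_h$. Differentiation gives
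$$\nabla\ell_N^{(\alpha)}=\mathbb E\sum_is_i\Big[\frac1\beta\log\sum_jw_j^\beta-W_i\Big],$$
and subtracting $\beta^{-1}\log\sum_{j\ne i}w_j^\beta$ from the bracket turns it into $h_\alpha(W_i)$. Similarly, $F_{\operatorname{logit}}=N\beta\,\mathbb E[s_1\log w_1]=N\beta\,\nabla\mathrm{ELBO}$. Finally, for $\alpha=0$,
$$F_{1/W}=N(N-1)\,\mathbb E[w_2]\,\mathbb E[s_1/w_1]=N(N-1)\sum_z\frac{q_\phi\nabla q_\phi}{\bar p}.$$
This proves (3). ∎

## Appendix B. Deferred proofs for Section 3.2

### B.1 Solving condition (F)

**Lemma 3.** *Let $n\ge1$, $\Sigma>0$ and $\Phi\in C^\infty(0,\Sigma)$. Suppose that $\sum_{|I|=n+1}\Phi(y_I)=0$ for all positive $y_1,\dots,y_{2n+1}$ with sum $\Sigma$. Then $\Phi$ is affine and vanishes at $\frac{n+1}{2n+1}\Sigma$.*

*Proof.* Taking all $y_i$ equal gives the zero. We prove that $\Phi$ is affine by induction on $n$.

For $n=1$, applying $\partial_{y_1}-\partial_{y_2}$ gives $\Phi'(\Sigma-y_2)=\Phi'(\Sigma-y_1)$ whenever $y_1+y_2<\Sigma$. So $\Phi'$ is constant.

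For $n\ge2$, apply $(\partial_{y_1}-\partial_{y_2})^2$ at $y_1=y_2=y$. This gives $\sum_J\Phi''(y+y_J)=0$, where $J$ runs over the $n$-element subsets of $\{3,\dots,2n+1\}$. So $\Phi''(y+\cdot)$ satisfies the hypothesis with $n-1$ and $\Sigma-2y$. Hence $\Phi''$ is affine on $(y,\Sigma-y)$ and vanishes at $(n\Sigma-y)/(2n-1)$. Since $y\in(0,\Sigma/2)$ is arbitrary, $\Phi''$ is affine on $(0,\Sigma)$ with infinitely many zeros. Thus $\Phi''=0$. ∎

**Proposition 1.** *If (F) holds, then $h\in\mathcal H_\alpha$ or $h$ is an odds rule.*

*Proof.* By Lemma 2, we may assume that (C) fails. Let $\mathcal G=\operatorname{span}\{G_S:S>0\}$. We will show that $\dim\mathcal G\le1$. All translates of $a'$ are then proportional, so $a'(t)=ce^{\mu t}$. This is an odds rule if $\mu\neq0$, and lies in $\mathcal H_\alpha$ if $\mu=0$.

(i) *The space $\mathcal G$ is finite-dimensional.* Apply Lemma 3 to (9), evaluated at each triple of points. For each $\Sigma>0$ we obtain an alternating function $C_\Sigma$ of three variables such that
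$$G_S\wedge\Omega_{\Sigma-S}=\Big(S-\frac{n+1}{2n+1}\Sigma\Big)C_\Sigma\qquad(0<S<\Sigma). \tag{11}$$
Multiplying $S$ and $T$ by a common factor translates the arguments of $G_S$ and $\Omega_T$ by a common amount. So $C_\Sigma$ vanishes either for all $\Sigma$ or for none.

If $C$ is a nonzero alternating function of $k$ variables, then $\{G:G\wedge C=0\}$ has dimension at most $k$. Indeed, if $C(u_1,\dots,u_k)\ne0$, the equation determines $G$ from $G(u_1),\dots,G(u_k)$.

If all $C_\Sigma$ vanish, then $G_S\wedge\Omega_T=0$ for all $S,T$. Choosing $\Omega_T\ne0$ gives $\dim\mathcal G\le2$. Otherwise, wedging (11) with $G_S$ gives $G_S\wedge C_\Sigma=0$ for $S<\Sigma/2$. Letting $\Sigma\to\infty$ gives $\dim\mathcal G\le3$.

(ii) *A consequence of (F).* From now on use the variable $y=e^{\beta u}$, so that $G_S(y)$ is a function of $y/S$. Let $\mathcal U=\{S\mapsto e(1/S):e\in\mathcal G\}$, which is the span of the functions $S\mapsto G_S(y)$. For any basis $e_1,\dots,e_r$ of $\mathcal G$, there are finitely supported signed measures $e_j^*$ dual to it. The functions $f_j(S)=e_j^*(G_S)$ form a basis of $\mathcal U$, and
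$$G_S=\sum_jf_j(S)\,e_j,\qquad\Omega_T=\sum_je_j\wedge D_Tf_j,$$
where
$$(D_Tf)(y)=\beta y\big[\alpha f'(T+y)-\beta yf''(T+y)\big].$$
For $S,T$ as in (F) with $\mathbb E[G_S]\ne0$, we claim that
$$f\in\mathcal U\ \text{ and }\ \mathbb Ef(S)=0\quad\Longrightarrow\quad\mathbb E[D_Tf]\in\mathcal G. \tag{12}$$
Choose the basis with $e_1=\mathbb E[G_S]$. Then $f_2,\dots,f_r$ span $\{f\in\mathcal U:\mathbb Ef(S)=0\}$, and (F) reads
$$\sum_{k\ge2}e_1\wedge e_k\wedge\mathbb E[D_Tf_k]=0 .$$
The measure $\chi_y=\delta_y-\sum_ie_i(y)e_i^*$ annihilates $\mathcal G$. Evaluating the last identity on $(e_1^*,e_j^*,\chi_y)$ gives $\chi_y(\mathbb E[D_Tf_j])=0$ for all $y$ and all $j\ge2$. This proves (12).

(iii) *If $r\ge2$, then $\mathcal U$ is spanned by monomials.* Both $\mathcal G$ and $\mathcal U$ are finite-dimensional and invariant under dilations, hence under $y\partial_y$. Their elements therefore solve an equation $P(y\partial_y)f=0$ with $P$ a nonzero polynomial, and are analytic on $(0,\infty)$. An element that extends analytically across $0$ is a polynomial, because its $k$-th Taylor coefficient vanishes unless $P(k)=0$.

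Take $Y_1\equiv1$ in (12), and let $f\in\mathcal U$ satisfy $f(n+1)=0$. Then $D_nf$ belongs to $\mathcal G$ and is analytic at $y=0$, where it vanishes. So it is a polynomial divisible by $y$. It follows that
$$\alpha f'(S)-\beta(S-n)f''(S)$$
is a polynomial for $S>n$, and hence for all $S>0$ by analyticity. This linear differential equation has no singular point in $(-\infty,n)$. So $f$ extends analytically across $0$ and is a polynomial.

If $r\ge2$, the hyperplane $\{f\in\mathcal U:f(n+1)=0\}$ contains a nonzero element, and some dilate of that element lies outside the hyperplane. Thus $\mathcal U$ consists of polynomials. By dilation invariance, it is spanned by monomials $P_m(S)=S^m$, with $m$ in a set $\mathcal M$ of $r$ nonnegative integers. Accordingly, $\mathcal G$ is spanned by the functions $y^{-m}$, $m\in\mathcal M$.

(iv) *The case $r\ge2$ is impossible.* We have
$$D_TP_m=\sum_{k=1}^m\beta k(1-\beta k)\binom mkT^{m-k}y^k. \tag{13}$$
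A polynomial in $y$ with no constant term lies in $\mathcal G$ only if it is zero. Also $\mathbb E[G_S]\neq0$, since $\mathbb E[S^m]>0$. For $m>m'$ in $\mathcal M$, (12) therefore gives
$$\mathbb E[S^m]\;\mathbb E[D_TP_{m'}]=\mathbb E[S^{m'}]\;\mathbb E[D_TP_m].$$
Apart from $\mathbb E[S^m]$, each factor depends only on the moments of $Y_1$ of order less than $m$. There are two laws that share those moments and have different $m$-th moments: take the uniform law on $\{1,\dots,m+1\}$ and perturb it by a small multiple of the $m$-th finite difference. Comparing the two gives $\mathbb E[D_TP_{m'}]=0$, and then $\mathbb E[D_TP_m]=0$.

Since $\mathbb E[T^{m-k}]>0$, all the coefficients $\beta k(1-\beta k)$ in (13) vanish, for every $m\in\mathcal M$. Hence $D_T=0$ on $\mathcal U$ for all $T$. This gives (C), a contradiction. ∎

### B.2 Proof of Theorem 2

The next lemma uses small, fast oscillations in the manner of Nash (1954).

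**Lemma 4.** *Let $\omega$ be a smooth one-form on $\Delta$ with $\omega\wedge d\omega\not\equiv0$. For $V\in C_0$ and $\varepsilon>0$, there is a smooth map $\pi:\mathbb R^d\to\Delta$ with bounded derivatives of all orders such that $\sup|\pi^*\omega-V\cdot d\theta|\le\varepsilon$.*

*Proof.* We may assume that $V$ is smooth and compactly supported. Restrict $\omega$ to a three-dimensional affine subspace on which $\omega\wedge d\omega$ is nonzero at some point. By Darboux's theorem, $\omega=d\zeta+\xi\,d\eta$ in local coordinates centered at that point.

For $k=1,\dots,d$, put $\lambda_k=\lambda^k$ and
$$\xi_k=2\lambda_k^{-1/2}V_k(\theta)\cos(\lambda_k\theta_k),\qquad\eta_k=\lambda_k^{-1/2}\sin(\lambda_k\theta_k).$$
Define $\pi$ by
$$\xi=\sum_k\xi_k,\qquad\eta=\sum_k\eta_k,\qquad\zeta=-\sum_{j<k}\xi_j\eta_k-\frac12\sum_k\xi_k\eta_k .$$
These functions are $O(\lambda^{-1/2})$, so $\pi$ is well defined for large $\lambda$. Then
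$$\pi^*\omega=\frac12\sum_k(\xi_k\,d\eta_k-\eta_k\,d\xi_k)+\sum_{j>k}\xi_j\,d\eta_k-\sum_{j<k}\eta_k\,d\xi_j .$$
The first term is $V\cdot d\theta+O(\lambda^{-1})$. The other two are $O(\lambda^{-1/2})$, uniformly in $\theta$. ∎

*Proof of Theorem 2.* The first assertion follows from (3) and (4). For any other rule, Proposition 1 shows that (F) fails. By Lemma 1, $\omega\wedge d\omega\not\equiv0$ for some finite target. Take $q_\phi=\pi(\phi)$ from Lemma 4. ∎

**Remark 2.** If $h$ is real-analytic, so is $\Theta$. If $\Theta\not\equiv0$, it is then nonzero at a point where all the log-weights are arbitrarily close to $0$. The proof of Lemma 1 only uses log-weights near these values, and the map in Lemma 4 has arbitrarily small range. So $\sup_{\phi,z}|\log w_\phi(z)|$ can be made arbitrarily small in Theorem 2.

## Appendix C. Deferred proofs for Section 3.3

### C.1 Proof of Theorem 3

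We let $\log p$ oscillate rapidly between finitely many levels, with proportions that vary slowly in space. This is the relaxation device of Young (1969). The proportions will play the role of $q$ in Appendix B.

Let $\nu=d/2$. Consider smooth functions that grow at most polynomially, together with each of their derivatives. Under (A1), $A$ is such a function. On this class, define $R^cf(u)=\mathbb Ef(u+\Gamma_c)$, where $\Gamma_c\sim\mathrm{Gamma}(c,1)$. These operators commute with derivatives and satisfy
$$R^cR^{c'}=R^{c+c'},\qquad R^1(1-\partial)=\mathrm{Id}.$$
In particular, $R^\nu$ and $R^{\nu+1}$ are injective, since their squares are integer powers of $R^1$.

Let a subscript indicate the variable on which the operator acts, and put
$$\bar A=R_1^{\nu+1}R_2^{\nu}\cdots R_N^{\nu}A .$$
Fix levels $v_1,\dots,v_m\in\mathbb R$. For $\pi\in\Delta$, let the $U_j$ be i.i.d. with law $\sum_l\pi_l\delta_{v_l}$, and define
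$$\bar\omega=N\sum_k\mathbb E\big[\bar A(v_k;U_2,\dots,U_N)\big]\,d\pi_k,\qquad\kappa(\pi)=N\,\mathbb E\big[\partial_1\bar A(U_1;U_2,\dots,U_N)\big].$$

**Lemma 5.** *Assume (A1) and $h\notin\mathcal H_\alpha$. Then $\bar\omega\wedge d\bar\omega\not\equiv0$ for some choice of levels.*

*Proof.* The levels do not depend on $\pi$. So $\bar\omega$ and $d\bar\omega$ are given by (7) and (8) with both $A$ and $K$ replaced by $\bar A$. The key identity is
$$\bar A=R_1^{\nu+1}R_2^{\nu+1}R_3^{\nu}\cdots R_N^{\nu}K, \tag{14}$$
which follows from $R^1(1-\partial)=\mathrm{Id}$.

Suppose that $\bar\omega\wedge d\bar\omega\equiv0$ for all choices of levels. The proof of Lemma 1 then gives $\bar\Theta\equiv0$, where $\bar\Theta$ is obtained from (9) by replacing $\partial_1A$ with $\partial_1\bar A$ and $\partial_1\partial_2K$ with $\partial_1\partial_2\bar A$.

View $\Theta$ as a function of $u_1,u_2,u_3$ and of the variables $t_i=\beta^{-1}\log y_i$. Each of its terms is a product of two factors that involve complementary sets of these variables. By the definition of $\bar A$ and by (14), $\bar\Theta$ is therefore obtained from $\Theta$ by applying $R^{\nu+1}$ in each $u_i$ and $R^\nu$ in each $t_i$. Injectivity gives $\Theta\equiv0$. By Lemma 1 and Proposition 1, $h$ is a non-constant odds rule, which contradicts (A1). ∎

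Write $\|V\|_{C^1}=\sup|V|+\sup|DV|$.

**Proposition 2.** *Assume (A1). Let $\pi:\mathbb R^d\to\Delta$ and $\psi:\mathbb R^d\to\mathbb R$ be smooth with bounded derivatives of every positive order, and let $e^\psi$ be integrable. Define $\bar F$ by*
$$\bar F\cdot d\theta=\pi^*\bar\omega+\kappa(\pi(\theta))\,d\psi .$$
*For every $\varepsilon>0$, there are $L\ge1$ and a regular target $p(z)=\exp(b(z)+\psi(z/L))$, with $b$ bounded, such that $\|LF_h(L\,\cdot)-\bar F\|_{C^1}\le\varepsilon$.*

*Proof.* Let $J=[\min_kv_k,\max_kv_k]$. For $x\in J^N$, define
$$\mathcal K_x(\phi,z_{1:N})=N(z_1-\phi)\,A\Big(\big(x_i+\psi(z_i/L)-\psi(\phi/L)+\tfrac12|z_i-\phi|^2\big)_{i\le N}\Big)\prod_iq_\phi(z_i).$$
By shift invariance of $A$, the mean field associated with a measurable $b:\mathbb R^d\to J$ is
$$\int\mathcal K_{(b(z_1),\dots,b(z_N))}(\phi,z_{1:N})\,dz_{1:N}.$$
By (A1), $\mathcal K_x$ and its derivatives of order at most two in $(\phi,z_{1:N})$ are bounded by
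$$C\prod_ie^{-|z_i-\phi|^2/4}, \tag{15}$$
uniformly in $x$, $\phi$ and $L\ge1$. Define the relaxed field
$$F^L(\phi)=\sum_{k_1,\dots,k_N}\int\prod_i\pi_{k_i}(z_i/L)\;\mathcal K_{(v_{k_1},\dots,v_{k_N})}(\phi,z_{1:N})\,dz_{1:N}.$$

(i) *Slow variation.* Let $X_1,\dots,X_N$ be i.i.d. $\mathcal N(0,I_d)$ and $\rho_i=|X_i|^2/2\sim\mathrm{Gamma}(\nu,1)$. Then $F^L(L\theta)=\mathcal J(\theta,1/L)$, where
$$\mathcal J(\theta,s)=N\sum_{k_1,\dots,k_N}\mathbb E\Big[X_1\prod_i\pi_{k_i}(\theta+sX_i)\;A\Big(\big(v_{k_i}+\rho_i+\psi(\theta+sX_i)-\psi(\theta)\big)_{i\le N}\Big)\Big].$$
All derivatives of $\mathcal J$ are bounded on $\mathbb R^d\times[0,1]$. By rotational symmetry, for $f$ of polynomial growth,
$$\mathbb E[X_1f(\rho)]=0,\qquad\mathbb E[X_1X_i^\top f(\rho)]=\mathbf 1_{\{i=1\}}\,\mathbb E\Big[\frac{\rho_1}{\nu}f(\rho)\Big]I_d .$$
The factor $\rho_1/\nu$ turns the law of $\rho_1$ into $\mathrm{Gamma}(\nu+1,1)$. Hence $\mathcal J(\theta,0)=0$ and $\partial_s\mathcal J(\theta,0)=\bar F(\theta)$. Taylor's formula gives $\|LF^L(L\,\cdot)-\bar F\|_{C^1}=O(1/L)$. Fix $L$ so that this is at most $\varepsilon/2$.

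(ii) *Fast oscillation.* Tile $\mathbb R^d$ with cubes $Q$ of side $\delta\le1$. Cut each cube into $m$ parallel slabs with volumes $\int_Q\pi_k(z/L)\,dz$. Let $E_k$ be the union of the $k$-th slabs, and set $b_0=v_k$ on $E_k$.

The function $\mathbf 1_{E_k}-\pi_k(\cdot/L)$ is bounded by $1$ and has mean zero on each cube. Its integral against an integrable function whose gradient is bounded by $e^{-|z-\phi|^2/4}$ is therefore $O(\delta)$, uniformly in $\phi$. Replace the factors $\pi_{k_i}$ by $\mathbf 1_{E_{k_i}}$ one at a time, both in $F^L$ and in its derivative. By (15), the mean field of $b_0$ is within $O(\delta)$ of $F^L$ in $C^1$.

(iii) *Smoothing.* Let $b$ be the convolution of $b_0$ with a smooth probability density supported in the ball of radius $\delta^2$. Then $b$ takes values in $J$ and has bounded derivatives of all orders. It differs from $b_0$ on a fraction $O(\delta)$ of each cube. Derivatives in $\phi$ do not act on $b$, so (15) shows that the two mean fields differ by $O(\delta)$ in $C^1$. Since $L$ is fixed, a small enough $\delta$ completes the proof. ∎

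*Proof of Theorem 3.* Choose the levels by Lemma 5. Apply Lemma 4 to $\bar\omega$ to obtain $\pi$, with error at most $\varepsilon/3$. Take $\psi(\theta)=-\varepsilon'\sqrt{1+|\theta|^2}$. Since $\kappa$ is bounded on $\Delta$, we have $|\kappa\,d\psi|\le\varepsilon/3$ for small $\varepsilon'>0$. Now apply Proposition 2 with $\varepsilon/3$. ∎

### C.2 Proof of Theorem 4

We will construct a planar field $V$ that satisfies, for some $c>0$,
$$\begin{aligned}
\theta\cdot V(\theta)&\ge c|\theta|^2&&\text{for }|\theta|\le\tfrac12,\\
\theta\cdot V(\theta)&\le-c|\theta|&&\text{for }|\theta|\ge2,\\
\theta^\perp\cdot V(\theta)&\ge c&&\text{for }\tfrac14\le|\theta|\le3 .
\end{aligned} \tag{16}$$
We first show that this suffices. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the past up to $\theta_t$. Step (i) below adapts the escape argument of Pemantle (1990) and Brandière and Duflo (1996).

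**Lemma 6.** *Let $\theta_{t+1}=\theta_t+\gamma_tg_t$, with step sizes as in (6) and $\mathbb E_tg_t=V(\theta_t)$, where $V$ satisfies (16). Suppose that $\mathbb E_t|g_t|^3\le C$, and that $\mathbb E_t|g_t|^2\ge\sigma^2>0$ whenever $|\theta_t|\le r_0$, for some $r_0\in(0,\frac12]$. Then almost surely $\frac12\le\liminf|\theta_t|\le\limsup|\theta_t|\le2$, and the winding angle of $\theta_t$ tends to infinity.*

*Proof.* (i) *The iterates do not converge to $0$.* Fix a smooth nondecreasing $\chi:[0,\infty)\to[0,2]$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. Let $M$ be a large constant. Take $t$ so large that $B=M\sum_{s\ge t}\gamma_s^2$ satisfies $2B\le r_0^2$.

Put $\Psi(\theta)=\chi(|\theta|^2/B)$ and $\Psi_s=\Psi(\theta_s)$. Then $\nabla\Psi\cdot V\ge0$ everywhere, and the $k$-th derivatives of $\Psi$ are $O(B^{-k/2})$. For $s\ge t$, Taylor's formula gives
$$\mathbb E_s\Psi_{s+1}\ge\Psi_s-C'\gamma_s^2/B . \tag{17}$$
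If $|\theta_s|^2\le B$, the Hessian of $\Psi$ at $\theta_s$ is $2I/B$. Since $\gamma_s^2\le B/M$, a third-order expansion then gives, for $M$ large,
$$\mathbb E_s\Psi_{s+1}\ge\Psi_s+\frac{\sigma^2\gamma_s^2}B-\frac{C'\gamma_s^3}{B^{3/2}}\ge\Psi_s+\frac{\sigma^2\gamma_s^2}{2B}. \tag{18}$$

By (17) and submartingale convergence, $\Psi_s$ has a limit $\Psi_\infty$. Let $\tau\le\infty$ be the first $s\ge t$ with $|\theta_s|^2>B$. On $\{\tau<\infty\}$ we have $\Psi_\tau\ge1$, so (17) gives $\mathbb E_\tau\Psi_\infty\ge\Psi_\tau-C'/M\ge\Psi_\tau/2$ for $M\ge2C'$. Together with (18), this yields
$$\mathbb E_t\Psi_\infty\ge\frac12\,\mathbb E_t\Psi_\tau\ge\frac12\max\Big\{\mathbb P_t(\tau<\infty),\ \frac{\sigma^2}{2M}\,\mathbb P_t(\tau=\infty)\Big\}\ge c_1,$$
where $c_1>0$ does not depend on $t$. Now $\Psi_\infty\le2$, and $\Psi_\infty=0$ if $\theta_s\to0$. So $\mathbb P_t(\theta_s\to0)\le1-c_1/2$ for all large $t$. Lévy's zero-one law gives $\mathbb P(\theta_s\to0)=0$.

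(ii) *The iterates approach the annulus.* The functions $\Lambda_1=(|\theta|-2)_+^2$ and $\Lambda_2=(\frac14-|\theta|^2)_+^2$ have Lipschitz gradients. By (16),
$$\nabla\Lambda_1\cdot V\le-2c\,(|\theta|-2)_+,\qquad\nabla\Lambda_2\cdot V\le-4c\,|\theta|^2\big(\tfrac14-|\theta|^2\big)_+ .$$
By the Robbins–Siegmund theorem, each $\Lambda_i(\theta_t)$ converges and $\sum_t\gamma_t|\nabla\Lambda_i\cdot V|(\theta_t)<\infty$. Since $\sum_t\gamma_t=\infty$, we get $(|\theta_t|-2)_+\to0$, and $\min(|\theta_t|,\frac12)$ converges to $0$ or to $\frac12$. Step (i) excludes the limit $0$.

(iii) *The iterates wind.* Almost surely $\sum_t\gamma_t^2|g_t|^2<\infty$, and eventually $\frac14\le|\theta_t|\le3$. The signed angle from $\theta_t$ to $\theta_{t+1}$ is then
$$\gamma_t\,\frac{\theta_t^\perp\cdot g_t}{|\theta_t|^2}+O(\gamma_t^2|g_t|^2).$$
The martingale $\sum_t\gamma_t\mathbf 1_{\{|\theta_t|\ge1/4\}}\,\theta_t^\perp\cdot(g_t-V(\theta_t))/|\theta_t|^2$ is bounded in $L^2$, so it converges. The remaining drift is eventually at least $c\gamma_t/9$, and its sum diverges. ∎

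*Proof of Theorem 4.* (i) *The limiting field.* Take $d=2$ and the levels of Lemma 5. We have $a'\ge0$ and $a'\not\equiv0$. Under the Gamma shifts that define $\bar A$, the argument of $a'$ has full support in $\mathbb R$. Hence $\kappa>0$.

The form $\omega_1=\bar\omega/\kappa$ is not closed, because $\bar\omega\wedge d\bar\omega=\kappa^2\,\omega_1\wedge d\omega_1$. Restrict it to an affine plane on which $d\omega_1$ is nonzero at some point. Choose local coordinates centered there with $d\omega_1=2\,d\xi\wedge d\eta$. By the Poincaré lemma, on a small disc,
$$\omega_1=\xi\,d\eta-\eta\,d\xi+df$$
for some smooth function $f$.

Let $\varrho$ be a small, smooth, compactly supported function on $\mathbb R^2$ that equals a positive constant on $\{|\theta|\le3\}$. Define $\pi(\theta)$ by $(\xi,\eta)=\varrho(\theta)\,\theta$, and put
$$\psi(\theta)=-\frac{3+|\theta|^2}{\sqrt{1+|\theta|^2}}-f(\pi(\theta)).$$
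Proposition 2 applies, with
$$\bar F(\theta)=\kappa(\pi(\theta))\Big[\frac{1-|\theta|^2}{(1+|\theta|^2)^{3/2}}\,\theta+\varrho(\theta)^2\,\theta^\perp\Big].$$
This field satisfies (16). It has bounded first and second derivatives, it vanishes at $0$, and $D\bar F(0)$ is invertible.

(ii) *The target.* Take $L$ and $p$ from Proposition 2 with $\varepsilon$ small, and set $V=LF_h(L\,\cdot)$. By the inverse function theorem, $V$ has a zero $\theta_*=O(\varepsilon)$. Replacing $p$ by $p(\cdot+L\theta_*)$ replaces $V$ by $V(\cdot+\theta_*)$. The new field vanishes at $0$ and is within $O(\varepsilon)$ of $\bar F$ in $C^1$. It therefore satisfies (16) with a smaller $c$.

(iii) *The noise.* Put $\theta_t=\phi_t/L$ and $g_t=L\hat g_h(\phi_t)$, or $g_t=L\tilde g_h(\phi_t)$. This gives the recursion of Lemma 6, with step sizes $\gamma_t/L^2$.

Write $z_i=\phi+X_i$. Both updates have the form $\sum_iH(W_i)(X_i+e(z_i))$, with $(H,e)=(h,0)$ or $(H,e)=(\tilde h,\nabla\log p)$. In either case $H\not\equiv0$ and $e$ is bounded. Since $\log p$ is Lipschitz, (A1) bounds the third moment of the update uniformly in $\phi$.

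For the lower bound, take $\phi=0$ and choose $W\in(0,1)$ with $H(W)\ne0$. Consider the configurations $X_1=(s,0)$ and $X_2=\dots=X_N=(0,s')$. The log-weight is continuous and tends to infinity along both axes, so there are arbitrarily large $s,s'$ with $W_1=W$. The vectors $X_1+e(z_1)$ and $X_2+e(z_2)$ are then linearly independent, and the update is nonzero. By continuity and dominated convergence, its second moment is bounded below near $\phi=0$.

Lemma 6 now gives the first two assertions. The third follows from the last line of (16). ∎

### C.3 Proof of Corollary 2

Apply Theorem 3 to the field (5). We obtain a regular target $p$ on $\mathbb R^2$ whose Gaussian mean field $F$ has no zero in the annulus $L/2\le|\vartheta|\le2L$ and points strictly into it along its boundary.

Define
$$Mz=k^{-1/2}\Big(\sum_{l\le k}z^{(l)},\ \sum_{l>k}z^{(l)}\Big),$$
so that $MM^\top=I_2$, and take the target $p(Mz)\,e^{|Mz|^2/2}$ on $\{-1,1\}^{2k}$. At $\phi=M^\top\vartheta$,
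$$\log w_\phi(z)=\log p(Mz)+\tfrac12|Mz-\vartheta|^2+\text{const}.$$
By permutation symmetry within each block, the mean field is tangent to the plane $\{M^\top\vartheta:\vartheta\in\mathbb R^2\}$. On this plane it induces
$$\dot\vartheta=F_k(\vartheta):=N\,\mathbb E\big[h(W_1)(Mz_1-\mathbb EMz_1)\big].$$

The two coordinates of $Mz_1$ are independent, with moment generating functions
$$\Big(\frac{\cosh((\vartheta_j+s)/\sqrt k)}{\cosh(\vartheta_j/\sqrt k)}\Big)^k\longrightarrow e^{\vartheta_js+s^2/2},$$
locally uniformly in $(\vartheta,s)$. So along any sequence $\vartheta^{(k)}\to\vartheta$, the vector $Mz_1$ converges in law to $\mathcal N(\vartheta,I_2)$, with bounded moments of all orders. By (A1), $F_k(\vartheta^{(k)})\to F(\vartheta)$. Thus $F_k\to F$ uniformly on the annulus, and the Poincaré–Bendixson theorem applies to $F_k$ for all large $k$. ∎

## Appendix D. Technical results

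The proofs use the following classical theorems.

**Darboux** (Geiges, 2008, Theorem 2.5.1). If a smooth one-form on a three-dimensional manifold satisfies $\omega\wedge d\omega\ne0$ at a point, then there are local coordinates centered at that point in which $\omega=d\zeta+\xi\,d\eta$.

**Poincaré–Bendixson.** If a nonempty compact set is positively invariant for a $C^1$ planar vector field and contains no zero of the field, then it contains a non-constant periodic orbit.

**Robbins and Siegmund (1971).** Let $Z_t,B_t\ge0$ be adapted, and suppose that $\mathbb E_tZ_{t+1}\le Z_t-B_t+c_t$ for constants $c_t\ge0$ with $\sum_tc_t<\infty$. Then almost surely $Z_t$ converges and $\sum_tB_t<\infty$.
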